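\documentclass[11pt]{article}
\title{Unsatisfiable CNF-formulas from evenly spaced leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{obse}[theo]{Observation}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{$(k,s)$-CNF formula} each clause involves exactly $k$ distinct variables and no variable lies in more than $s$ clauses. We give a short proof of Gebauer's theorem that unsatisfiable $(k, 4 \cdot \frac{2^{k}}{k})$-CNF formulas exist for all large $k$. The formula comes from a binary tree defined by a single rule. With no further work the proof replaces $4$ by $\frac{2}{e} + o(1)$, the optimal constant of Gebauer, Szab\'o and Tardos.
\end{abstract}

\section{A simpler construction of unsatisfiable formulas}

\begin{theo} \label{theo:main}
If $k$ is large enough, then some $(k, 4 \cdot \frac{2^{k}}{k})$-CNF is unsatisfiable. Moreover, the factor $4$ can be replaced by $\frac{2}{e} + O(\frac{\log k}{k})$.
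\end{theo}
The first statement is due to Gebauer \cite{G1}. It matches, up to a constant factor, the lower bound of Kratochv\'{i}l, Savick\'y and Tuza \cite{KST}. The short arguments in \cite{G1} and \cite[Section 3.1]{G2} give the factor $4$ when $k$ is a power of $2$, and a longer one \cite[Theorem 1.7]{G2} gives the factor $2$ for all large $k$. Gebauer, Szab\'o and Tardos \cite{GST} reached $\frac{2}{e} + O(\frac{1}{\sqrt{k}})$ by discretizing the solution of a differential equation, and showed that $\frac{2}{e}$ is optimal.

Like these papers, we obtain the formula from a binary tree. The new part is the tree: its leaves are evenly spaced on each level, and their density rises slowly from $0$ to $1$. It is not built in stages, one estimate covers all its vertices, and no divisibility assumption is needed.

\medskip\noindent
\emph{Proof:} Our binary trees are finite, rooted and ordered, each vertex has two children or none, and the root is on level $0$. A vertex \emph{sees} the leaves of its subtree that are at distance at most $k$ from it. As in \cite{GST}, a \emph{$(k,s)$-tree} is a binary tree in which
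\begin{itemize}
\item there are no leaves on the levels $0, \ldots, k-1$, \enspace and
\item no vertex sees more than $s$ leaves.
\end{itemize}
Everything rests on the next lemma.

\begin{lemm} \label{lemm:tree}
For all positive integers $k, m$ with $2m < k$ there is a $(k,s)$-tree with
\[
s = \frac{2^{k+1}}{e(k-2m)} + 5 \cdot 2^{k-m}.
\]
\end{lemm}
Let us deduce the theorem from it. For large $k$ we may take $m = \lceil 2 \log_{2} k \rceil$, which gives $s = (\frac{2}{e} + O(\frac{\log k}{k})) \frac{2^{k}}{k} \leq 4 \cdot \frac{2^{k}}{k}$.

We turn the tree into a formula by Gebauer's method, in the form given in \cite[Section 2.1]{GST}. Each non-leaf vertex $v$ gets its own variable $x_{v}$, and the edges to its two children are labeled $x_{v}$ and $\bar{x}_{v}$. Each leaf gets the clause consisting of the last $k$ labels on the path from the root to that leaf. Let $\mathcal{F}$ be the conjunction of these clauses. The variable $x_{v}$ occurs only in the clauses of leaves that $v$ sees, so $\mathcal{F}$ is a $(k,s)$-CNF. Given any assignment, walk down from the root, always along the edge whose label is false. The walk ends at a leaf whose clause is violated. Hence $\mathcal{F}$ is unsatisfiable. $\Box$

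\medskip
The idea behind the lemma is as follows. If a fraction $p$ of each level consists of evenly spaced leaves, then a vertex has at most about $2^{j} p(1-p)^{j}$ leaves at distance $j$ below it. But $p(1-p)^{j} \leq \frac{1}{ej}$ \emph{whatever $p$ is}. So we are free to raise $p$ slowly until it reaches $1$ and the tree ends.

\medskip\noindent
\emph{Proof of Lemma \ref{lemm:tree}:}
Let $N = k 2^{k}$. Grow a tree from its root, level by level, by the rule
\begin{quote}
the $i$-th vertex from the left on level $t$ (where $i \geq 1$) is a leaf if $\lfloor it/N \rfloor > \lfloor (i-1)t/N \rfloor$, and has two children otherwise.
\end{quote}
This is the usual way of spreading marks evenly with density $t/N$, familiar from mechanical words \cite[Chapter 2]{L}. Every vertex on level $N$ is a leaf, so the tree is finite. On a level $t < k$ we have $it \leq 2^{t} t < N$, so there are no leaves. The two floors in the rule differ by $0$ or $1$, and summing their differences over consecutive values of $i$ gives the following.

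\begin{obse} \label{obse:even}
Among any $n$ consecutive vertices of level $t$, the number of leaves differs from $nt/N$ by less than $1$.
\end{obse}
Fix a vertex $v$, let $t$ be its level, and put $p = t/N \in [0,1]$. For $0 \leq j \leq k$, let $n_{j} \leq 2^{j}$ be the number of vertices at distance $j$ below $v$, and let $\ell_{j}$ be the number of leaves among them. These vertices are consecutive on level $t+j$, and $0 \leq n_{j} j / N \leq 1$. So by Observation \ref{obse:even},
\begin{equation} \label{eq:leaves}
p n_{j} - 1 \leq \ell_{j} \leq p n_{j} + 2 .
\end{equation}
The left inequality gives $n_{j+1} = 2(n_{j} - \ell_{j}) \leq 2(1-p) n_{j} + 2$ for $j<k$. Iterating this from $n_{m} \leq 2^{m}$ we get
\[
n_{j} \leq 2^{j} (1-p)^{j-m} + 2^{j-m+1} - 2 \qquad \text{for } m \leq j \leq k .
\]
Put $r = k - 2m$. If $k - m \leq j \leq k$, then $p(1-p)^{j-m} \leq p e^{-pr} \leq \frac{1}{er}$, since $x e^{-x} \leq \frac{1}{e}$ for all $x$. For these $j$ the right inequality in (\ref{eq:leaves}) therefore gives $\ell_{j} \leq 2^{j} (\frac{1}{er} + 2^{1-m})$. For $j < k-m$ we just use $\ell_{j} \leq 2^{j}$. Thus the number of leaves that $v$ sees is
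\[
\sum_{j=0}^{k} \ell_{j} \leq 2^{k-m} + 2^{k+1} \Big( \frac{1}{er} + 2^{1-m} \Big) = s . \qquad \Box
\]

\section{A shortcut for the factor 4}

If only the first statement of Theorem \ref{theo:main} is wanted, Lemma \ref{lemm:tree} can be replaced by a few lines. The tree below is Gebauer's \cite[Section 3.1]{G2}. There the period $n$ is a power of $2$ and the count is an induction on the depth, which for general $k$ yields the factor $8$. Our only changes are to allow any period and to count directly.

\begin{lemm} \label{lemm:periodic}
For all positive integers $k, n$ there is a $(k, \frac{2^{k+1}}{n} + 2^{n})$-tree.
\end{lemm}
For $k \geq 12$ and $n = \lceil 2k/3 \rceil$ the two terms are at most $3 \cdot \frac{2^{k}}{k}$ and $\frac{2^{k}}{k}$. So the formula $\mathcal{F}$ of this tree is an unsatisfiable $(k, 4 \cdot \frac{2^{k}}{k})$-CNF for every $k \geq 12$.

\medskip\noindent
\emph{Proof of Lemma \ref{lemm:periodic}:}
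Take the complete binary tree of height $k$, and make its $i$-th leaf from the left the root of a complete binary tree of height $i \bmod n$. All leaves are now on level $k$ or deeper. A vertex on a level $t > k$ has fewer than $2^{n}$ leaves in its subtree. A vertex on a level $t \leq k$ lies above $2^{k-t}$ consecutive attached trees. At most $2^{k-t}/n + 1$ of them have any given height $h < n$, and the vertex sees the $2^{h}$ leaves of such a tree only if $h \leq t$. So it sees at most
\[
\sum_{h=0}^{\min(t, n-1)} 2^{h} \Big( \frac{2^{k-t}}{n} + 1 \Big) \leq \frac{2^{k+1}}{n} + 2^{n}
\]
leaves. $\Box$

\begin{thebibliography}{9}

\bibitem{G1}
H. Gebauer, Unsatisfiable $(k, 4 \cdot 2^{k}/k)$-CNF formulas, arXiv:0810.1904 (2008).

\bibitem{G2}
H. Gebauer, Disproof of the Neighborhood Conjecture with implications to SAT, \emph{Combinatorica} 32 (2012), 573--587. Section and theorem numbers refer to arXiv:0904.2541.

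\bibitem{GST}
H. Gebauer, T. Szab\'o and G. Tardos, The Local Lemma is asymptotically tight for SAT, \emph{J. ACM} 63 (2016), Article 43. Section numbers refer to arXiv:1006.0744.

\bibitem{KST}
J. Kratochv\'{i}l, P. Savick\'y and Zs. Tuza, One more occurrence of variables makes satisfiability jump from trivial to NP-complete, \emph{SIAM J. Comput.} 22 (1993), 203--210.

\bibitem{L}
M. Lothaire, \emph{Algebraic Combinatorics on Words}, Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
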